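\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}\def\Q{\mathcal{Q}}\def\K{\mathcal{K}}\def\C{\mathcal{C}}
\def\D{\mathcal{D}}\def\E{\mathcal{E}}\def\G{\mathcal{G}}\def\L{\mathscr{L}}
\def\la{\langle}\def\ra{\rangle}\def\lm{\lambda}\def\bl{\bar\lambda}
\def\ve{\varepsilon}\def\one{\mathbf{1}}\def\dist{{\rm dist}}

\begin{document}
\begin{center}
{\large\bf PENALTY THRESHOLDS OF THE AUGMENTED LAGRANGIAN METHOD FOR SECOND-ORDER CONE PROGRAMS:\\ HARDNESS AND UNDECIDABILITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Near a sufficiently regular solution of a second-order cone program, the augmented Lagrangian method (ALM) converges linearly whenever its penalty parameters stay above a threshold. We ask whether this threshold can be read off from the data, as the threshold for second-order growth of the augmented Lagrangian can. Without strict complementarity it cannot. For a separable quadratic function over a single second-order cone, it is PSPACE-hard to decide whether a given penalty level suffices. For products of such cones the question is undecidable, and the linear rate of the ALM is uncomputable even when the penalty is large. In all our instances the constraint mapping is the identity and the solution is strongly regular.

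\section{Introduction}

We are concerned with {\em second-order cone programs} (SOCPs)
\begin{equation}\label{CP}
\mbox{minimize }\;f(x)\;\mbox{ subject to }\;\Phi(x)\in\K,
\end{equation}
where $f$ and $\Phi$ are smooth, and $\K$ is a second-order cone $\Q=\{(y_0,y_r)\mid\|y_r\|\le y_0\}$ or a product of such cones. The half-line $\R_+$ counts as the cone of dimension one. The {\em augmented Lagrangian} of \eqref{CP} is
\begin{equation}\label{aL}
\L(x,\lm,\rho):=\min_{y\in\K}\Big\{f(x)+\la\lm,\Phi(x)-y\ra+\frac\rho2\|\Phi(x)-y\|^2\Big\}.
\end{equation}
Near a KKT pair $(\bar x,\bl)$, the exact {\em augmented Lagrangian method} (ALM) takes a minimizer $x^{k+1}$ of $\L(\cdot,\lm^k,\rho_k)$ over a fixed small ball around $\bar x$, and then sets $\lm^{k+1}:=\Pi_{-\K}(\rho_k\Phi(x^{k+1})+\lm^k)$.

The analysis of this method by Hang, Mordukhovich, and Sarabi \cite{HMS}, carried out for a single cone, involves two thresholds. Above the first one, $\L$ has second-order growth and the subproblems are solvable \cite[Theorems~4.3 and 5.2]{HMS}. This threshold is governed by an explicit formula for the second subderivative of $\L$. Above the second one, the ALM converges linearly for {\em every} sequence of penalty parameters \cite[Theorem~5.3]{HMS}. Let us call $\bar\rho$ {\em admissible} if there are $C>0$ and $\theta<1$ such that
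\[
\|x^{k+1}-\bar x\|+\|\lm^k-\bl\|\le C\theta^k\|\lm^0-\bl\|,\qquad k\ge0,
\]
for all $\lm^0$ near $\bl$ and all sequences $\rho_k\ge\bar\rho$. Our question is: {\em which values $\bar\rho$ are admissible?}

For nonlinear programs under linear independence, second-order sufficiency, and strict complementarity, the answer is classical \cite[Section~2.2]{Ber}. The multiplier update is differentiable at $\bl$, and its derivative has the eigenvalues $e_i/(e_i+\rho)$, where $e_i$ are those of the Hessian of the value function. Thus the second threshold is twice the first, and the rate is an eigenvalue. Later work removed strict complementarity and much else. We mention Fern\'andez and Solodov \cite{FS} for nonlinear programs, Kanzow and Steck \cite{KS} and Hang and Sarabi \cite{HS} for conic and composite problems, and Rockafellar \cite{Roc} for problems with strong variational sufficiency. These papers prove that large enough values are admissible and bound the rate. To our knowledge, neither a replacement for the classical formulas nor an obstruction to one has been found.

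The goal of this paper is to establish such an obstruction. Twice the first threshold is still enough in our setting (Proposition~\ref{two}). Below that level we prove the following, for quadratic $f$ and $\Phi(x)=x$ at a strongly regular solution.
\begin{itemize}
\item For a {\em single} cone and a separable objective, deciding admissibility is {\em PSPACE-hard} (Theorem~\ref{single}).
\item For {\em products} of cones, admissibility is {\em undecidable}, and so is local convergence with a constant penalty (Theorem~\ref{main}).
\end{itemize}
The second construction also shows that the linear rate is {\em uncomputable}, even when every step contracts by as small a factor as we please (Corollary~\ref{rate}).

Stability is known to be hard for general piecewise affine systems \cite{BT,BBKPT,BBKT}. Those systems use arbitrary matrices. The multiplier update is far more rigid: to first order it is a positively homogeneous {\em gradient} mapping, built from one symmetric matrix. Our constructions work within this symmetry, and they control all initial multipliers and all penalty sequences at once.

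Section~\ref{s2} introduces the model problems and their tangent iterations. Section~\ref{s3} treats a single cone. Section~\ref{s4} encodes Turing machines by gradient mappings, and Section~\ref{s5} realizes these mappings by the ALM. We write $r_+:=\max\{r,0\}$ and $r_-:=(-r)_+$, componentwise for vectors, and $\one$ for the vector of ones. The letter $C$ denotes positive constants that may change from line to line.

\section{Model Problems and Tangent Iterations}\label{s2}

All our instances have the form
\begin{equation}\label{model}
\mbox{minimize }\;\la p,x\ra+\tfrac12\la x,Hx\ra\;\mbox{ subject to }\;x\in\K,
\end{equation}
with $H$ symmetric and $p\in\K$. The reference KKT pair is $(\bar x,\bl)=(0,-p)$, and the critical cone is $\C:=\K\cap\{p\}^\perp$. Two types are needed.
\begin{itemize}
\item[\bf(I)] $\K=\Q$ and $p\ne0$ lies on the boundary of $\Q$. Then $\C=\R_+\nu$, where $\nu:=Jp$ and $J:={\rm diag}(1,-I)$.
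\item[\bf(II)] $\K=\Q\times\R^q_+$ with $\Q\subset\R^7$, and $p\in({\rm int}\,\Q)\times\{0\}$. Then $\C=\{0\}\times\R^q_+$.
\end{itemize}
Let $P$ be the orthogonal projector onto ${\rm span}\,\C$, and put
\[
\rho^*:=\inf\{\rho>0\mid H+\rho(I-P)\succ0\}.
\]
The second subderivative of $\L(\cdot,\bl,\rho)$ at $\bar x$ is $w\mapsto\la w,Hw\ra+\rho\,\dist^2(w;\C)$. For type I this is \cite[Theorem~4.2]{HMS}. For type II, $\L(\cdot,\bl,\rho)$ equals half this function near the origin. By \cite[Theorem~13.24]{RW}, the augmented Lagrangian therefore has second-order growth for every $\rho>\rho^*$. For type I, $\rho^*$ is exactly the growth threshold. It is found by linear algebra.

We normalize the penalty level under study to be $1$, and call the model {\em regular} if $\rho^*<1$. Then $H$ is positive definite on ${\rm span}\,\C$. As the constraint mapping is the identity, the solution is strongly regular \cite{BR}, the multiplier is unique, and the multiplier mapping is calm. In particular, regular models of type I satisfy all hypotheses of \cite[Theorem~5.3]{HMS}.

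\begin{lemma}[\bf description of regular models]\label{reg}
A model is regular if and only if $H=R(I-R)^{-1}$ for a symmetric matrix $R\prec I$ that is positive definite on ${\rm span}\,\C$.
\end{lemma}
\begin{proof}
Regularity means $H+I\succ P$. Either condition allows us to write $H+I=(I-R)^{-1}\succ0$. The inequality $(I-R)^{-1}\succ P$ is equivalent to $P(I-R)P\prec I$, which says that $R$ is positive definite on ${\rm span}\,\C$.
\end{proof}

For a regular model and $t\in[0,1]$, put $R_t:=R(I-tR)^{-1}\succeq R$. Define the {\em tangent mapping} by $T_t(v):=R_t(v+z)$, where $z$ is the unique minimizer of $\la v+z,R_t(v+z)\ra$ over $\C$. It is positively homogeneous and Lipschitz continuous, uniformly in $t$. The relation $w=T_t(v)$ holds if and only if
\begin{equation}\label{tan}
w=R(v+tw+z),\quad\la z,w\ra=0,\quad\la w,\C\ra\subset\R_+\quad\mbox{for some }z\in\C.
\end{equation}
Writing $T:=T_0$, we see that $w=T_t(v)$ if and only if $w=T(v+tw)$. Also, $T$ is the gradient of $v\mapsto\frac12\min_{z\in\C}\la v+z,R(v+z)\ra$. For type I,
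\begin{equation}\label{tanI}
T_t(v)=R_t(v+s\nu)\quad\mbox{with}\quad s=\la\nu,R_tv\ra_-/\la\nu,R_t\nu\ra.
\end{equation}

\begin{proposition}[\bf tangent form of the ALM]\label{step}
In a regular model, let $(x,\lm^+)$ result from an ALM step at $\lm$ with $\rho\ge1$. Put $t:=1-1/\rho$, $v:=\bl-\lm$, and $v^+:=\bl-\lm^+$. For small $v$ we have, uniformly in $\rho$,
\[
x=O(\|v\|)\quad\mbox{and}\quad v^+=(1-t)T_t(v)+O(\|v\|^2).
\]
For type II the remainder vanishes.
\end{proposition}
\begin{proof}
Take $\rho_0\in(\rho^*,1)$ and $\ell>0$ such that $\L(\cdot,\bl,\rho_0)\ge\ell\|\cdot\|^2$ near the origin. By \eqref{aL},
\[
0\ge\L(0,\lm,\rho)\ge\L(x,\lm,\rho)\ge\ell\|x\|^2-\frac{\|v\|^2}{2(1-\rho_0)}.
\]
Hence $x=O(\|v\|)$. So $x$ is an interior minimizer, and stationarity gives $v^+=Hx$. By the Moreau decomposition, $z:=\rho x-v+v^+$ and $-\lm^+=p+v^+$ are orthogonal elements of $\K$. The vector $w:=\rho v^+$ satisfies $w=H(v+z-(1-t)w)$, that is, $w=R(v+tw+z)$.

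For type II, the first block of $p+v^+$ is interior to $\Q$. Thus $z\in\C$, and \eqref{tan} holds.

For type I, we have $z=s\nu'$ with $s\ge0$ and $\nu':=\nu+Jv^+$. Moreover, $s$ is complementary to the nonnegative number $\la p+v^+,J(p+v^+)\ra=2\la\nu'',v^+\ra$, where $\nu'':=\nu+\frac12Jv^+$. Therefore $w=R_t(v+s\nu')$ with $s=\la\nu'',R_tv\ra_-/\la\nu'',R_t\nu'\ra$. Since $\nu'$ and $\nu''$ are $\nu+O(\|v\|)$, comparison with \eqref{tanI} finishes the proof.
\end{proof}

We call a regular model {\em tangentially stable} if there are $C>0$ and $\theta<1$ such that
\[
\|T_{t_{k-1}}\circ\cdots\circ T_{t_0}(v)\|\le C\theta^k\|v\|\quad\mbox{for all $v$, all $k$, and all }t_i\in[0,1].
\]
In that case $\bar\rho=1$ is admissible. Indeed, if $C\theta^k\le1/4$, then by Proposition~\ref{step} any $k$ steps of the ALM halve the dual error near $\bl$.

The classical factor two remains sufficient; compare \cite{Ber,Roc}. We include the short argument to locate the difficulty.

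\begin{proposition}[\bf admissibility above twice the growth threshold]\label{two}
For models of both types, every $\bar\rho>2\rho^*$ is admissible.
\end{proposition}
\begin{proof}
Dividing the objective by $\bar\rho$, assume that $\bar\rho=1$. Let $v^+=(1-t)T_t(v)$ with $t=1-1/\rho$. Take $z$ from \eqref{tan} and define $x$ by $\rho x=v+z-v^+$. Then $v^+=Hx$ and $\la v^+,z\ra=0$, so
\[
\|v\|^2-\|v^+\|^2=2\rho\la x,Hx\ra+\|\rho x-z\|^2\ge2\rho\big\la x,\big(H+\tfrac\rho2(I-P)\big)x\big\ra\ge c\|v^+\|^2,
\]
with $c>0$ independent of $\rho\ge1$. Now apply Proposition~\ref{step}.
\end{proof}

\section{Admissible Penalty Parameters for a Single Cone}\label{s3}

For type I, the tangent iteration is driven by the scalars $s$ in \eqref{tanI}, each of which is the positive part of a weighted sum of the earlier ones. We choose the weights so that the times at which $s>0$ spell out a computation.

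Let $E$ be a symmetric irreflexive relation and $F$ an irreflexive relation on $\{1,\dots,N\}$, and let $\kappa\ge3$. Call the $E$-cliques with $\kappa$ elements {\em states}, and put $F(U):=\{i\mid(j,i)\in F\mbox{ for all }j\in U\}$. We say that $(E,F,\kappa)$ is a {\em clique system} if no clique has more than $\kappa$ elements and $F(U)$ is a clique for each state $U$. An {\em infinite run} is a sequence of states with $U_{l+1}=F(U_l)$.

\begin{lemma}[\bf hardness of clique systems]\label{clique}
It is PSPACE-hard to decide whether a clique system has an infinite run.
\end{lemma}
\begin{proof}
Given a polynomial-space machine and its input, consider the following partial mapping on pairs consisting of a configuration and a binary counter. It performs one step and increases the counter. It is undefined on rejection or overflow. On acceptance it returns to the initial configuration with counter zero. For a long enough counter, it has an infinite orbit if and only if the machine accepts.

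Compute this mapping by a layered circuit of fan-in at most two, with one gate that is undefined when the mapping is. Feed the outputs back to the inputs, and update all $\kappa$ gates simultaneously. The resulting network runs several orbits of the mapping in a pipeline, so it has an infinite orbit exactly when the mapping does.

As vertices take the triples consisting of a gate, values of its inputs on which it is defined, and a parity bit. Let $E$ join vertices with different gates and equal parity. Let $(j,i)\in F$ if the parities differ and, in case the gate of $j$ is an input of the gate of $i$, the value that $i$ records for it is the output of $j$. A state picks one vertex for each gate, and $F$ performs the update.
\end{proof}

Choose greedily even positive integers $a_1<\dots<a_N=O(N^5)$ such that the sum $a_i+a_j+a_k$ determines the multiset $\{i,j,k\}$. In particular, a nonzero difference $a_i-a_j$ determines $(i,j)$. The use of such sequences to encode graphs by differences comes from \cite{CGV}.

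\begin{lemma}[\bf rigidity of difference sets]\label{sidon}
Let $Z$ be a set of at least three integers, all of whose differences have the form $a_i-a_j$. Then $Z=\{c+\sigma a_i\mid i\in U\}$ for a unique choice of $c$, $\sigma=\pm1$, and $U$.
\end{lemma}
\begin{proof}
Fix $z_0\in Z$ and label every other $z\in Z$ by the pair $(i,j)$ with $z-z_0=a_i-a_j$. For two labels $(i,j)$ and $(k,l)$ we have $a_i+a_l+a_n=a_j+a_k+a_m$ for some $m,n$. Since $i\ne j$, either $i=k$ or $i=m$. In the latter case $\{l,n\}=\{j,k\}$, and so $l=j$.

Thus any two labels agree in one place, and hence all labels agree in the same place. A common second entry $j$ gives $(c,\sigma)=(z_0-a_j,1)$. A common first entry $i$ gives $(c,\sigma)=(z_0+a_i,-1)$. Every representation arises in this way, and only one case occurs because there are at least two labels.
\end{proof}

Given a clique system, put
\[
L:=20a_N,\qquad W:=\frac{3L}2,\qquad\mu:=\frac1{8\kappa2^N},\qquad M:=\frac{L^2}\mu,\qquad\alpha:=\frac{1+\mu}\kappa.
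\]
Call a lag $j\in\{1,\dots,W\}$ {\em neutral} if $j=a_i-a_l$ with $(i,l)\in E$, {\em exciting} if $j=L+a_i-a_l$ with $(l,i)\in F$, and {\em forbidden} otherwise. All odd lags are forbidden. Neutral lags are less than $a_N$, and exciting lags are within $a_N$ of $L$.

\begin{lemma}[\bf models with prescribed moments]\label{moments}
One can construct in polynomial time a regular model of type I with rational data, $R$ diagonal, and $\|R\|\le1/4$, for which the numbers $m_j:=\la\nu,R^{j+1}\nu\ra/\la\nu,R\nu\ra$ have the following properties.\\[1ex]
{\bf(i)} For even $j\in[2,W]$, $m_j$ equals $0$, $-\alpha$, or $M$ according as $j$ is neutral, exciting, or forbidden. The sum of $|m_j|$ over even $j>W$ is at most $\mu/8$.\\[1ex]
{\bf(ii)} For $t_0,\dots,t_j\in[0,1]$, the number $\la\nu,R_{t_0}\cdots R_{t_j}\nu\ra/\la\nu,R\nu\ra$ is at least $m_j$ if $j$ is even, at least $0$ if $j$ is odd, and at least $M$ if $j<W$ is odd.
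\end{lemma}
\begin{proof}
Let $h:=W/2$. Let $\gamma_0:=1$, and let $\gamma_1,\dots,\gamma_h$ be the values required of $m_2,\dots,m_W$. Take nodes $q_i:=i\theta\le1/4$ for $i=1,\dots,h+1$, where $\theta>0$ is rational. Solve the Vandermonde system $\sum_ic_iq_i^{2l}=\gamma_l$, $l=0,\dots,h$, and use this formula to define $\gamma_l$ for $l>h$.

The sequence $\gamma_l$ obeys the recurrence with characteristic polynomial $\prod_i(z-q_i^2)$. The absolute values of its nonleading coefficients add up to $\pi:=\prod_i(1+q_i^2)-1$. Hence $\sum_{l>h}|\gamma_l|\le\pi\sum_{l\ge0}|\gamma_l|$. If $\pi\le1/2$, it follows that $\sum_{l>h}|\gamma_l|\le2\pi(h+1)M$. A number $\theta$ of polynomial bit size makes this at most $\mu/8$.

Give the nodes $\pm q_i$ the weights $\omega\pm c_i/(2q_i)$. Here $\omega$ is so large that all weights are positive and the weight of $q_1$ is at least $Mq_1^{-W}$. The moment of order $2l+1$ is then $\gamma_l$.

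Multiply the weights by a common denominator. Using binary expansion, write each as a sum of polynomially many squares $\nu_i^2$ of integers. Each square gets its own coordinate, with the node as the diagonal entry of $R$. Add coordinates with diagonal entry $0$ until the total is a square $\nu_0^2$, and let the entry of $R$ in the coordinate $\nu_0>0$ be $0$ as well. With $p:=J\nu$, Lemma~\ref{reg} gives a regular model, and (i) holds.

The factor $\prod_l(1-t_lq)^{-1}$ is at least $1$ for $q>0$ and lies in $(0,1]$ for $q<0$. It therefore does not decrease odd powers of $q$, nor even powers of $q_1$. This proves (ii).
\end{proof}

\begin{theorem}[\bf PSPACE-hardness for a single cone]\label{single}
The model of Lemma~{\rm\ref{moments}} has the following properties.\\[1ex]
{\bf(i)} If the clique system has no infinite run, then $\bar\rho=1$ is admissible.\\[1ex]
{\bf(ii)} If it has one, then the ALM with $\rho_k\equiv1$ is unstable: dual sequences starting arbitrarily close to $\bl$ leave a fixed neighborhood of $\bl$.\\[1ex]
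Hence admissibility is PSPACE-hard to decide for regular models of type I with diagonal $H$.
\end{theorem}
\begin{proof}
To verify (i), we prove tangential stability. Consider $v^{k+1}=T_{t_k}(v^k)=R_{t_k}(v^k+s_k\nu)$, and put $s_k:=0$ for $k<0$. If $s_k>0$, then $\la\nu,v^{k+1}\ra=0$. Expanding this equation and using Lemma~\ref{moments} and $\|R_t\|\le1/3$, we get
\[
s_k+M\sum_{j\ {\rm forbidden}}s_{k-j}\le\alpha\sum_{j\ {\rm exciting}}s_{k-j}+\sum_{j>W\ {\rm even}}|m_j|s_{k-j}+C3^{-k}\|v^0\|.
\]
Fix $r\in(1/3,1)$ so close to $1$ that $\alpha r^{-W}\le(1+2\mu)/\kappa$ and $\sum_{j>W\ {\rm even}}|m_j|r^{-j}\le\mu/2$. Put $\hat s_k:=r^{-k}s_k$ and $S:=2C\|v^0\|/\mu$. We claim that $\hat s_k\le S$ for all $k$. This yields $\|v^k\|\le Cr^k\|v^0\|$, as required.

Suppose that $k_0$ is the first index with $\hat s_{k_0}>S$. For every $k\le k_0$ with $s_k>0$ we have
\begin{equation}\label{dom}
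\hat s_k+M\sum_{j\ {\rm forbidden}}\hat s_{k-j}\le\frac{1+2\mu}\kappa\sum_{j\ {\rm exciting}}\hat s_{k-j}+\mu S\le LS.
\end{equation}
Call an index $k\le k_0$ {\em large} if $\hat s_k>LS/M$. By \eqref{dom}, two large indices never differ by a forbidden lag.

Let $Z(k)$ be the set of large indices $k-j$ with $j$ exciting. Its positive differences are less than $2a_N$, so they are neutral. By Lemma~\ref{sidon}, $Z(k)$ has at most $\kappa$ elements. The indices that are not large contribute at most $\mu S$ to the middle expression in \eqref{dom}. Hence
\[
\hat s_k\le\frac1\kappa\sum_{i\in Z(k)}\hat s_i+4\mu S.
\]
Consequently, if $\hat s_k>(1-1/\kappa+4\mu)S$, then $Z(k)$ has exactly $\kappa$ elements, and one of them satisfies $\hat s_i\ge\hat s_k-4\mu S$. Since $4(2^N+1)\mu\le1/\kappa$, we obtain indices $k_{l+1}\in Z(k_l)$ such that $Z(k_l)$ has $\kappa$ elements for $l=0,\dots,2^N$.

An element of $Z(k_l)$ and an element of $Z(k_{l+1})$ differ by a lag within $3a_N$ of $L$. This lag is not forbidden, so it is exciting. Thus Lemma~\ref{sidon} applies to the union of $Z(k_l)+lL$ and $Z(k_{l+1})+(l+1)L$. By its uniqueness assertion,
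\[
Z(k_l)+lL=\{c+\sigma a_i\mid i\in U_l\}
\]
with $c$ and $\sigma$ independent of $l$, and the sets $U_l$ are states. If $\sigma=1$, then $U_l=F(U_{l+1})$ for all $l$. If $\sigma=-1$, then $U_{l+1}=F(U_l)$ for all $l$. Two of the $2^N+1$ states coincide, which produces an infinite run. This contradiction proves (i).

To verify (ii), take an infinite run $U_{-1},U_0,U_1,\dots$. Call the times $lL+a_i$, $i\in U_l$, the {\em pulses of layer} $l$. For a time $k\ge0$, choose $l$ with $k-lL\in[L/2,3L/2)$. The lags from the pulses of layer $l$ to $k$ then lie in $(a_N,W)$. There are two cases.

If $k$ is a pulse of layer $l+1$, these lags are exciting. Earlier pulses of layer $l+1$ are at neutral lags, and all older pulses are at even lags greater than $W$.

If $k$ is not a pulse, one of these lags is forbidden. Otherwise they would all be exciting. Lemma~\ref{sidon}, applied to $\{k-(l+1)L\}\cup\{a_j\mid j\in U_l\}$, would then give $k-(l+1)L=a_i$ with $i\in F(U_l)$.

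Fix $\delta>0$. Put $s_k:=\delta$ at the pulses of layer $-1$ and $s_k:=0$ at all other negative times. Start the ALM from $v^0:=\sum_{j\ge1}s_{-j}R^j\nu$. For $k\ge0$, let $s_k$ be the number in \eqref{tanI} for $v=v^k$ and $t=0$, and put $S_k:=\max_{j<k}s_j$.

Suppose that the iterates stay in a ball on which the remainder in Proposition~\ref{step} is at most $\ve\|v\|$, where $\ve\le1/4$. Induction gives $\|v^k\|\le\|\nu\|S_k$ and $\|v^k-\sum_{j\ge1}s_{k-j}R^j\nu\|\le2\ve\|\nu\|S_k$. For $\ve$ small, independently of $\delta$, this implies
\begin{equation}\label{rec}
s_k=\Big(e_k-\sum_{j\ge1}m_js_{k-j}\Big)_+\quad\mbox{with}\quad|e_k|\le\frac\mu8S_k.
\end{equation}

Let $A_l$ be the mean of $s_k$ over layer $l$. We show by induction on $k$ that $s_k=0$ off the pulses and that
\[
(1+\mu/2)A_l\le s_k\le(1+3\mu/2)A_l\quad\mbox{at the pulses of layer }l+1.
\]
Given $k$, take $l$ as above. By the induction hypothesis, $S_k\le2A_l$, and the values on layer $l$ are at least $A_l/2$. The error $e_k$ and the even lags beyond $W$ contribute at most $\mu A_l/2$ in absolute value to \eqref{rec}. In the first case the remaining terms add up to $\alpha\kappa A_l=(1+\mu)A_l$. In the second case they add up to at most $2LA_l-MA_l/2$, so $s_k=0$.

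This completes the induction and shows that $A_l\to\infty$. Since $s_k\le C\|v^k\|$, the iterates cannot stay in the ball. As $\delta$ is arbitrary, (ii) follows.
\end{proof}

Blondel and Tsitsiklis \cite{BT} proved that stability is NP-hard for systems that switch between two arbitrary matrices across a hyperplane. The mapping \eqref{tanI} is continuous, and its two matrices are symmetric and differ by rank one, so their result does not apply to it. Recurrences like \eqref{rec} resemble the threshold automata with memory studied in \cite{CTT}.

\section{Encoding of Turing Machines by Gradient Mappings}\label{s4}

A Turing machine is {\em immortal} if it runs forever from some configuration. Any state and any contents of the two-sided infinite tape are allowed. Hooper \cite{Hoo} proved that immortality is undecidable. We use it through the following standard encoding; see \cite{Moo,BBKPT}.

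\begin{lemma}[\bf planar encoding]\label{planar}
From a Turing machine one can compute disjoint compact intervals $I_j\subset(0,\infty)$ and a mapping $A$ on $Z:=\bigcup_jI_j\times[0,1]$, affine on each rectangle and with rational data, that has an infinite orbit in $Z$ if and only if the machine is immortal.
\end{lemma}
\begin{proof}
Store the two halves of the tape in two stacks. A step of the machine is a bounded sequence of instructions of three kinds: pop the first stack and branch, push a symbol on it, or swap the stacks.

For the alphabet $\{0,\dots,b-1\}$, encode a stack $\sigma_1\sigma_2\dots$ by $\sum_i2\sigma_i(2b)^{-i}$. Popping $a$ is the mapping $r\mapsto2br-2a$ from $[2a,2a+1]/(2b)$ onto $[0,1]$, and pushing $a$ is its inverse. Represent instruction number $n\ge1$ with stacks $r,r'$ by $(2n+r,r')$. Omit the halting instructions from $Z$.

A number in $[0,1]$ that is not a code consists of a finite word pushed on a remainder that cannot be popped. An infinite orbit never tries to pop this remainder, so we may replace it by any infinite word.
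\end{proof}

Let $\G$ be the class of finite sums of functions $\xi\mapsto\psi(\la w,\xi\ra)$, where $\psi$ is continuously differentiable and piecewise quadratic, $\psi'$ is bounded, and all data are rational. For $g\in\G$ put
\[
\E g(\xi):=2g(\xi)-\la\xi,\nabla g(\xi)\ra.
\]
This is the derivative of the homogenization $\tau^2g(\xi/\tau)$ with respect to $\tau$ at $\tau=1$. In Section~\ref{s5}, it will decide whether the dual error grows or decays. We need it to vanish along computations and to be negative in the long run on all other orbits.

\begin{proposition}[\bf gradient mappings that test immortality]\label{enc}
From a Turing machine one can compute $g\in\G$ on $\R^5$, a box $\Omega$ whose interior contains the closure of $\nabla g(\R^5)$, a compact set $X\subset\Omega$, a Lipschitz function $V$, and constants $C_0,\eta_0>0$ with the following properties. Put $\Delta:=\min\{1,\dist(\cdot;X)\}$. For $0<\eta\le\eta_0$, the function $1+\eta\E g$ is positive on $\Omega$, the mapping $\Psi:=\nabla g/(1+\eta\E g)$ sends $\Omega$ into itself, and:\\[1ex]
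{\bf(i)} $\E g=0$ on $X$, and $\Psi$ has an infinite orbit in $X$ if and only if the machine is immortal.\\[1ex]
{\bf(ii)} $\E g+\Delta\le C_0(V\circ\Psi-V)$ on $\Omega$.\\[1ex]
{\bf(iii)} Along every orbit of $\Psi$ in $\Omega$ that is not contained in $X$, eventually $\E g\le-1$.
\end{proposition}
\begin{proof}
We write $\xi=(y,d)$ with $y=(u,u')\in\R^2\times\R^2$. The vector $y$ carries the computation. The scalar $d$ alternates between $\pm D$ as long as the computation is valid, and falls toward zero otherwise.

{\em Step 1: the computation.} Put $Y^+:=Z\times\{0\}$ and $Y^-:=\{0\}\times Z$. These sets consist of boxes $Y_1,\dots,Y_n$ that have disjoint images under $y_1-y_3$. Number the boxes in the order of these images. Let $p_j$ be the polynomial $\la u',A(u)\ra$ if $Y_j\subset Y^+$ and $\la u,A(u')\ra$ if $Y_j\subset Y^-$, using the affine piece of $A$ that belongs to $Y_j$. Let $p_0:=0$.

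The affine functions that are negative on $Y_1,\dots,Y_{j-1}$ and positive on $Y_j,\dots,Y_n$ form a nonempty open set. So $p_j-p_{j-1}$ is a linear combination of squares $\ell^2$ of rational functions from this set. Replace each $\ell^2$ by $\ell_+^2$, continued linearly in $\ell$ well beyond the range of $\ell$ on the boxes, and sum over $j$. This gives $g_0\in\G$ that equals $p_j$ near $Y_j$. Thus
\[
\nabla g_0(u,0)=(0,A(u)),\quad\nabla g_0(0,u)=(A(u),0)\quad(u\in Z),\qquad\E g_0=0\ \mbox{ on }Y^\pm.
\]
Choose $B_1\ge\sup\|\nabla g_0\|_\infty+3$ such that $Y:=[-B_1,B_1]^4$ contains $Y^\pm$.

{\em Step 2: the test.} Each $Y^\pm$ is a product of four subsets $I_l^\pm$ of $\R$. Choose compactly supported functions $\Gamma_l^\pm\in\G$ on $\R$ whose derivatives are $1$-Lipschitz, bounded by $1$ in absolute value, and equal to $\min\{1,\dist(\cdot;I_l^\pm)\}$ on $[-B_1,B_1]$. Define
\[
\Theta^\pm(y,e):=\frac12\sum_{l=1}^4\big[\Gamma_l^\pm(y_l+e)-\Gamma_l^\pm(y_l-e)\big],\qquad n^\pm(y):=\sum_{l=1}^4\min\{1,\dist(y_l;I_l^\pm)\}.
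\]
Then $\Theta^\pm(\cdot,0)=0$, $|\partial_{y_l}\Theta^\pm|\le1$, and $|\partial_e\Theta^\pm|\le4$. For $y\in Y$ we have
\begin{equation}\label{test}
\big|\partial_e\Theta^\pm(y,e)-n^\pm(y)\big|\le4|e|.
\end{equation}
There is also $B_2\ge1$ such that $\Theta^\pm$ vanishes near every $(y,e)$ with $y\in Y$ and $|e|\ge B_2$.

Take $D\ge6B_2+4$ with $\frac56D^2\ge1+\max_Y\E g_0$. Let $\psi$ be the even function with $\psi(D)=-D^2/2$ and $\psi'(d)=-(D-6|d-D|)_+$ for $d\ge0$. It equals $-\frac5{12}D^2$ for $|d|\le\frac56D$. Put
\begin{gather*}
g(y,d):=g_0(y)+\psi(d)+\Theta^+(y,d-D)+\Theta^-(y,-d-D),\\
\Omega:=Y\times[-D-9,D+9],\qquad X:=(Y^+\times\{D\})\cup(Y^-\times\{-D\}).
\end{gather*}
The range of $\nabla g$ lies in $\Omega$, at distance at least $1$ from its boundary. On $X$ we have $\nabla g(y,d)=(\nabla g_0(y),-d)$ and $\E g=0$, which proves (i).

{\em Step 3: orbits outside $X$.} Put $\phi(\xi):=D-|d|$. If $\xi\in\Omega$ and $\phi\ge D/4$, then both $\Theta$-terms vanish near $\xi$, and hence
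\begin{equation}\label{dead}
\E g(\xi)=\E g_0(y)-\tfrac56D^2\le-1.
\end{equation}
We claim that
\begin{equation}\label{flag}
\phi(\nabla g(\xi))\ge\min\{D,|\phi(\xi)|+\Delta(\xi)\}\quad\mbox{on }\Omega.
\end{equation}
The two signs of $d$ are treated alike, so let $d\ge0$ and $e:=d-D$. If $|e|\le B_2$, then by \eqref{test} the left-hand side is
\[
6|e|+\partial_e\Theta^+(y,e)\ge2|e|+n^+(y)\ge|e|+\Delta(\xi).
\]
If $|e|\ge B_2$, it is $\min\{D,6|e|\}$, and \eqref{flag} holds as well.

Since $\E g$ is Lipschitz on $\Omega$ and vanishes on $X$, we have $|\E g|\le C\Delta$ there. Choose $\eta_0$ so that $\eta|\E g|\le1/2$ and $\|\Psi-\nabla g\|\le\Delta/2$ on $\Omega$. Then $\Psi(\Omega)\subset\Omega$. Put $V:=\min\{\phi,D/2\}$. By \eqref{flag},
\[
V\circ\Psi\ge\min\{D/2,|\phi|+\Delta/2\}.
\]
Thus $V\circ\Psi\ge V$ everywhere on $\Omega$, and $V\circ\Psi\ge V+\Delta/2$ where $\phi\le D/4$. Together with \eqref{dead}, this gives (ii) with $C_0:=2(C+1)$.

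Finally, if $\xi\notin X$, then $\phi(\Psi(\xi))>0$. Since $\Delta\ge\min\{1,|\phi|\}$, the value of $\phi$ along the orbit exceeds $D/4$ after finitely many steps and stays above it. Now \eqref{dead} gives (iii).
\end{proof}

Inequality (ii) is a subaction inequality of the kind used in ergodic optimization \cite{Jen}. It is what allows us to handle varying penalty parameters.

\section{Undecidability of Convergence of ALM for Products of Cones}\label{s5}

The mapping $\nabla g$ is not itself a tangent mapping. It is not homogeneous and need not satisfy the bound $R\prec I$. Moreover, each kink of a tangent mapping comes with its own multiplier, which is carried into the next step. We overcome this by splitting $\nabla g$ into two steps. The first computes $-\nabla g/K$ for a large number $K$. The second multiplies by $-K$ while all the multipliers of the half-lines drop to zero.

Fix the objects of Proposition~\ref{enc}, and take $B$ with $\Omega\subset[-B+1,B-1]^5$.

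\begin{lemma}[\bf splitting into two phases]\label{split}
One can compute rational $K,K_1,\omega_i>0$, $w_i\in\R^5$, and $\alpha_i^\pm,\kappa_0\in\R$ such that the mappings
\[
\Xi^\pm(\xi):=-K\xi+\sum_{i\ge1}\omega_i(\la w_i,\xi\ra+\alpha_i^\pm)_+w_i
\]
have the following properties.\\[1ex]
{\bf(i)} $-KI+\sum_i\omega_iw_iw_i^{\top}\preceq\frac12I$, and $-K\xi+\sum_i\omega_i\la w_i,\xi\ra_+w_i=K_1\xi_-$ for all $\xi$.\\[1ex]
{\bf(ii)} If $\xi\ge-B\one$, then $\Xi^+(\xi)=-\nabla g(\xi)/K$ and $\sum_i\omega_i\alpha_i^+(\la w_i,\xi\ra+\alpha_i^+)_+=\kappa_0-\E g(\xi)/K$.\\[1ex]
{\bf(iii)} For all $\xi\in\R^5$ and all $i$, we have $\Xi^-(\xi)\ge-B\one$ and $\la w_i,-\nabla g(\xi)/K\ra+\alpha_i^-\le-1/K$.
\end{lemma}
\begin{proof}
Using $-r_+^2=r_-^2-r^2$, write $-g$ as a quadratic polynomial plus a positive combination of functions $\ell_+^2$ with $\ell$ affine. For large $c$, this polynomial plus $\frac{c-1}2(\|\xi\|^2+1)$ is a positive rational combination of squares of rational affine functions. Add $\frac12\|\xi-b\|^2$ and use $r^2=r_+^2+r_-^2$. For every rational vector $b$ this gives
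\[
\frac c2\|\xi\|^2-g(\xi)-\la b,\xi\ra=\sum_i\frac{\tilde\omega_i}2(\la w_i,\xi\ra+\alpha_i^+)_+^2+{\rm const},
\]
where $c$, $\tilde\omega_i>0$, and $w_i$ do not depend on $b$. Since $\nabla g$ is bounded, comparing gradients at infinity gives $\sum_i\tilde\omega_i\la w_i,\xi\ra_+w_i=c\xi$.

Put $K_1:=K-c/K$ and $b:=KK_1B\one$. For the indices above, set $\omega_i:=\tilde\omega_i/K$ and $\alpha_i^-:=-1$. Add five more indices, for which $w_i$ runs over the coordinate vectors, $\omega_i:=K_1$, $\alpha_i^+:=B$, and $\alpha_i^-:=-(B-1)/K$. The matrix in (i) is $O(1/K)$, and the identity in (i) follows from the choice of $K_1$.

For $\xi\ge-B\one$ we have
\[
\sum_i\frac{\omega_i}2(\la w_i,\xi\ra+\alpha_i^+)_+^2=\frac K2\|\xi\|^2-\frac{g(\xi)}K+\frac{\kappa_0}2
\]
with a constant $\kappa_0$. Applying $\nabla$ and $\E$ to both sides yields (ii).

Finally, $\Xi^-(\xi)=-K_1\min\{\xi,\frac{B-1}K\one\}+O(1/K)$ uniformly in $\xi$, and $\|\nabla g\|_\infty\le B-2$. So (i) and (iii) hold for large $K$.
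\end{proof}

\begin{theorem}[\bf undecidability of admissibility]\label{main}
From a Turing machine one can compute a regular model of type II with rational data that has the following properties.\\[1ex]
{\bf(i)} If the machine is not immortal, then $\bar\rho=1$ is admissible.\\[1ex]
{\bf(ii)} If it is immortal, then the ALM with $\rho_k\equiv1$ generates dual sequences that stay arbitrarily close to $\bl$ and do not converge.\\[1ex]
Hence admissibility is undecidable, and so is local convergence of the ALM with a given constant penalty parameter.
\end{theorem}
\begin{proof}
The model depends on a small rational number $\ve>0$. The constants in Steps 1--5 do not depend on $\ve$.

{\em Step 1: the model.} Put
\[
\beta_i:=-4(\alpha_i^++\alpha_i^-),\qquad\gamma:=1+\frac{\ve^2}8,\qquad\omega_0:=\frac{\gamma-\gamma^{-1}}{\ve^2}-\ve^2\kappa_0=\frac14+O(\ve^2).
\]
For $v=(a_0,a_1,\xi,b)\in\R\times\R\times\R^5\times\R^q$ with $b=(b_i)_{i\ge0}$, define
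\[
\ell_0:=\ve a_0-a_1+\ve b_0,\qquad\ell_i:=\la w_i,\xi\ra+\ve^2\alpha_i^+a_0+\ve\beta_ia_1+\ve b_i\quad(i\ge1).
\]
Let $R$ be the symmetric matrix with
\[
\la v,Rv\ra=-\gamma a_0^2-K\|\xi\|^2+\sum_{i\ge0}\omega_i\ell_i^2 .
\]
As $\ve\to0$, it tends to ${\rm diag}(-1,\frac14,-KI+\sum_i\omega_iw_iw_i^\top,0)\preceq\frac12I$. Its $b$-block is $\ve^2{\rm diag}(\omega_i)\succ0$. By Lemma~\ref{reg}, $R$ and $p:=(1,0,\dots,0)$ define a regular model of type II for small $\ve$.

Minimizing $\la v+z,R(v+z)\ra$ over $z\in\C$ replaces each $\ell_i^2$ by $(\ell_i)_+^2$. Introduce the coordinates $\zeta=(\tau,\sigma,\xi,m)$ by $\tau:=\ve^2a_0$, $\sigma:=\ve a_1$, $m_0:=\ve^2b_0$, and $m_i:=\ve b_i$ for $i\ge1$. In them, $T$ becomes the mapping $S_\ve$ given by
\begin{equation}\label{S}
\begin{aligned}
c_0&=(\tau-\sigma+m_0)_+,&c_i&=(\la w_i,\xi\ra+\alpha_i^+\tau+\beta_i\sigma+m_i)_+\quad(i\ge1),\\
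\tau^+&=-\gamma\tau+\ve^2\omega_0c_0+\ve^4\sum_{i\ge1}\omega_i\alpha_i^+c_i,\quad&\sigma^+&=-\omega_0c_0+\ve^2\sum_{i\ge1}\omega_i\beta_ic_i,\\
\xi^+&=-K\xi+\sum_{i\ge1}\omega_ic_iw_i,&m_i^+&=\ve^2\omega_ic_i\quad(i\ge0).
\end{aligned}
\end{equation}
These formulas also define a limit mapping $S_0$. When $m=0$, the update of $\xi$ is $\Xi^+$ for $(\tau,\sigma)=(1,0)$, and it is $\Xi^-$ for $(\tau,\sigma)=(-1,-\frac14)$.

{\em Step 2: uniform estimates.} The mapping $T_t$ becomes $S_{\ve,t}=S_\ve\circ(I-tS_\ve)^{-1}$. Now $I-tS_0$ is triangular in the order $m,\tau,\sigma,\xi$. By Lemma~\ref{split}(i), it is strongly monotone with modulus $1/2$ in each diagonal variable. So its inverse is Lipschitz, uniformly in $t\in[0,1]$.

The difference $S_\ve-S_0$ has Lipschitz constant $O(\ve^2)$. Hence, for small $\ve$, the mappings $S_{\ve,t}$ are uniformly Lipschitz, and
\begin{equation}\label{lip}
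\|S_{\ve,t}(\zeta)-S_{0,t}(\zeta)\|\le C\ve^2\|\zeta\|,\qquad\|S_{\ve,t}(\zeta)-S_{\ve,t'}(\zeta)\|\le C|t-t'|\,\|\zeta\|.
\end{equation}
By \eqref{S}, the first component of $\zeta^+=S_{\ve,t}(\zeta)$ satisfies
\begin{equation}\label{clock}
(1+t)\tau^+=-\tau+\ve^2\Lambda_\ve(\zeta+t\zeta^+),
\end{equation}
where the functions $\Lambda_\ve$ are positively homogeneous and uniformly Lipschitz.

{\em Step 3: every orbit decays fast or is dominated by $\tau$.} Consider $\zeta^{k+1}=S_{\ve,t_k}(\zeta^k)$, and write $\zeta=(\tau,\hat\zeta)$.

First let $\ve=0$ and $\tau^0=0$. Then $\tau^k=0$ throughout, and for $k\ge1$ we have $m^k=0$ and $|\sigma^{k+1}|\le|\sigma^k|/3$. If $\sigma$ vanishes too, Lemma~\ref{split}(i) shows that the update is $\xi^+=K_1\xi_-/(1+tK_1)$. Any two such updates send $\xi$ to zero. By Lipschitz continuity, $\|\xi^{k+2}\|\le C|\sigma^k|$ for $k\ge1$. So $\|\zeta^k\|\le C3^{-k}\|\zeta^0\|$.

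Choose $N$ with $C3^{-N}\le2^{-N}/16$. For arbitrary $\zeta^0$ and small $\ve$, Step 2 gives a constant $C_1\ge1$ with
\begin{gather*}
\|\hat\zeta^N\|\le2^{-N}\big(\tfrac18\|\hat\zeta^0\|+C_1|\tau^0|\big),\\
2^{-N}|\tau^0|-C\ve^2\|\zeta^0\|\le|\tau^N|\le|\tau^0|+C\ve^2\|\zeta^0\|.
\end{gather*}
Put $\D:=\{\|\hat\zeta\|\le8C_1|\tau|\}$. For small $\ve$, these estimates show that
\begin{equation}\label{dich}
\zeta^0\in\D\ \Longrightarrow\ \zeta^N\in\D,\qquad\qquad\zeta^0\notin\D\ \Longrightarrow\ \|\zeta^N\|\le\tfrac12\|\zeta^0\|.
\end{equation}
By \eqref{clock}, an orbit starting in $\D\setminus\{0\}$ stays at all times in a larger cone $\D':=\{\|\zeta\|\le C_2|\tau|\}$. Along it, $\tau^k$ alternates in sign, and $|\tau^{k+1}/\tau^k|\in[\frac13,2]$.

{\em Step 4: absorption.} Iterate $S_0$ from a point of $\D'$ with $\tau=1$. After one step, $m=0$. Then $\sigma^+=-\frac14(\tau-\sigma)_+$, so $|\sigma|\le1$ after a bounded number of steps. The next step taken with $\tau=-1$ gives $(\tau,\sigma)=(1,0)$. From then on, this pair alternates between $(1,0)$ and $(-1,-\frac14)$.

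By Lemma~\ref{split}(iii), $\Xi^-$ brings $\xi$ into the region where Lemma~\ref{split}(ii) applies. Hence there is an even number $N_1$ such that after $N_1-1$ steps the point has the form
\begin{equation}\label{off}
\big(-1,-\tfrac14,-\nabla g(\xi)/K,0\big)\quad\mbox{for some }\xi\in\R^5.
\end{equation}
At such points, the arguments of all the $c_i$ are negative and bounded away from zero. By \eqref{lip}, for small $\ve$ all $c_i$ vanish at the corresponding iterate of $S_\ve$ too. The next step therefore gives $\sigma=0$ and $m=0$ exactly. Since the closure of the range of $\nabla g$ is interior to $\Omega$, we conclude that
\begin{equation}\label{abs}
S_\ve^{N_1}(\zeta)\mbox{ is a positive multiple of }[\xi]:=(1,0,\xi,0)\mbox{ for some }\xi\in\Omega
\end{equation}
whenever $\zeta\in\D'$ and $\tau>0$.

{\em Step 5: exact simulation.} Let $\xi\in\Omega$. By Lemma~\ref{split}(ii), the point $S_\ve[\xi]$ has third component $-\nabla g(\xi)/K$ and first component
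\[
-\gamma+\ve^2\omega_0+\ve^4\big(\kappa_0-\E g(\xi)/K\big)=-\gamma^{-1}-\ve^4\E g(\xi)/K.
\]
It is within $O(\ve^2)$ of \eqref{off}, so all $c_i$ vanish in the next step. With $\eta:=\gamma\ve^4/K\le\eta_0$, we arrive at
\begin{equation}\label{sim}
S_\ve^2[\xi]=\big(1+\eta\E g(\xi)\big)\,[\Psi(\xi)].
\end{equation}
If the machine is immortal, Proposition~\ref{enc}(i) gives a bounded orbit of $S_\ve$ with $\tau^{2k}=1$ and $\tau^{2k+1}=-\gamma^{-1}$. By Proposition~\ref{step}, its small positive multiples are dual errors of the ALM. This proves (ii).

{\em Step 6: varying penalty parameters.} Suppose that the machine is not immortal. We prove tangential stability. By \eqref{dich}, it suffices to show that $|\tau^k|$ decays at a uniform exponential rate along orbits starting in $\D\setminus\{0\}$.

Consider the indices $k\ge N_1$ with $\tau^k>0$, which occur at every second step. By \eqref{abs}, there is $\xi_k\in\Omega$ such that $S_\ve^{N_1}(\zeta^{k-N_1})$ is a positive multiple of $[\xi_k]$. Put $\delta_k:=t_{k-N_1}+\dots+t_{k+1}$. From \eqref{lip} and \eqref{sim} we get
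\begin{equation}\label{pseudo}
\big\|\zeta^k/\tau^k-[\xi_k]\big\|\le C\delta_k\quad\mbox{and}\quad\|\xi_{k+2}-\Psi(\xi_k)\|\le C\delta_k,
\end{equation}
with $C$ independent of $\ve$.

Applying \eqref{clock} twice shows that $(1+t_k)(1+t_{k+1})\tau^{k+2}/\tau^k$ is a function of $(\zeta^k/\tau^k,t_k,t_{k+1})$ with Lipschitz constant $O(\ve^2)$ on bounded sets. By \eqref{sim}, its value at $([\xi_k],0,0)$ is $1+\eta\E g(\xi_k)$. Using $\log(1+t)\ge t/2$, Proposition~\ref{enc}(ii), and \eqref{pseudo}, we obtain
\begin{align*}
\log\frac{\tau^{k+2}}{\tau^k}&\le-\frac{t_k+t_{k+1}}2+\eta\E g(\xi_k)+C\ve^2\delta_k\\
&\le-\frac{t_k+t_{k+1}}2-\eta\Delta(\xi_k)+C_0\eta\big(V(\xi_{k+2})-V(\xi_k)\big)+C\ve^2\delta_k.
\end{align*}
Sum these inequalities. The terms with $V$ telescope, and each $t_j$ occurs in at most $N_1+2$ of the numbers $\delta_k$. Thus, for small $\ve$ and for indices $k'<k''$ of the kind considered,
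\begin{equation}\label{sum}
\log\frac{\tau^{k''}}{\tau^{k'}}\le C-\eta\sum_{k=k',k'+2,\dots,k''-2}\big(\Delta(\xi_k)+\delta_k\big).
\end{equation}
By Proposition~\ref{enc}(i) and compactness, there is $N_2$ such that no orbit segment of $\Psi$ of length $N_2$ lies in $X$. By \eqref{pseudo} and compactness again, the sum of any $N_2$ consecutive terms in \eqref{sum} is bounded below by a fixed positive number. This gives uniform exponential decay and proves (i).

It remains to check that $\ve$ can be computed. Every restriction on it involves only bounds and Lipschitz constants of explicit semialgebraic mappings with rational data, and these are computable. The number $N_2$ plays no role in the choice of $\ve$. The final assertion now follows from Hooper's theorem.
\end{proof}

Above the threshold convergence is guaranteed, but its speed is no easier to determine. Define the {\em linear rate} of the ALM with $\rho_k\equiv1$ as the supremum of $\limsup_k\|\lm^k-\bl\|^{1/k}$ over all $\lm^0$ in a small neighborhood of $\bl$.

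\begin{corollary}[\bf uncomputability of the linear rate]\label{rate}
Fix a rational $\theta\in(0,1)$. Consider the regular models of type II with rational data for which $\|\lm^{k+1}-\bl\|\le\theta\|\lm^k-\bl\|$ near $\bl$ when $\rho_k\equiv1$. No algorithm computes the linear rate of such a model to a prescribed accuracy.
\end{corollary}
\begin{proof}
Take the model of Theorem~\ref{main}, and replace $R$ by $\mu R$ with rational $\mu\in(0,1)$. The model remains regular, and $T$ is replaced by $\mu T$. We can compute $\mu$ such that $\mu T$ has Lipschitz constant at most $\theta$.

If the machine is immortal, the rate is at least $\mu$ by Step 5. Otherwise no orbit of $\Psi$ is contained in $X$. Then \eqref{dich}, \eqref{abs}, \eqref{sim}, and Proposition~\ref{enc}(iii) bound the rate by $\mu\max\{2^{-1/N},\sqrt{1-\eta}\}$. The gap between these two numbers is positive and computable, so approximating the rate would decide immortality.
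\end{proof}

\begin{remark}[\bf quadratic programs]
In a model of type II, replace the constraint with the cone $\Q\subset\R^7$ by seven equations $x_i=0$, and set $p:=0$. The result is a quadratic program satisfying the linear independence constraint qualification and the strong second-order sufficient condition. Its ALM subproblems are strongly convex on the whole space for $\rho\ge1$, and the formula $v^+=(1-t)T_t(v)$ holds globally. So Theorem~\ref{main} and Corollary~\ref{rate} also apply to the classical method of multipliers, with seven equality constraints and nonnegativity bounds.
\end{remark}

We close by comparing Theorem~\ref{main} with earlier work and stating its limits. Hooper's theorem was used in \cite{BBKPT,BBKT} to prove undecidability of global stability for piecewise affine and saturated linear systems. Korda \cite{Kor} and L\"ofberg \cite{Lof} transferred such results to neural network controllers and to model predictive control. Those results concern global behavior, for dynamics with arbitrary matrices. Theorem~\ref{main} concerns an arbitrarily small neighborhood of a strongly regular solution, for a gradient iteration.

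Both nonconvexity and the failure of strict complementarity are essential for our two theorems. If a regular model has $H\succeq0$, then $\rho^*=0$ and every $\bar\rho>0$ is admissible. Under strict complementarity the tangent mapping is linear. We have not determined whether admissibility is decidable for a single cone, nor whether the infimum of the admissible values can be approximated efficiently within a factor smaller than two.

\end{document}
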